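\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{microtype,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\dotprod}[1]{\left\langle#1\right\rangle}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ls}{\mathrm{LS}^{L}}
\newcommand{\pl}{\mathrm{PL}^{\mu}}
\newcommand{\sa}[2]{\mathrm{SA}^{#1}_{#2}}
\newcommand{\ac}{\mathrm{AC}^{a}_{m}}
\newcommand{\aim}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Aiming on Average over Logarithmically Many Gradient Steps\\
Allows Only a Logarithmic Acceleration}
\author{Claude}
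\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an $L$-smooth function satisfies the strong aiming inequality
$\dotprod{\nabla f(x),x-x^\ast}\ge f(x)-f^\ast+\frac{\mu}{2}\norm{x-x^\ast}^2$
at every point, momentum minimizes it with $\bigO(\sqrt\kappa\log(1/\varepsilon))$ gradient evaluations, where $\kappa=L/\mu$. It is natural to expect that an inequality holding on average along optimization paths is nearly as good. We show that, for the paths of gradient descent, it is not. Assume that the inequality holds on average over any $m$ consecutive gradient steps, from any starting point, where $C\log\kappa\le m\le\kappa^{0.99}$ and $C$ is a universal constant. We prove that the dimension-free complexity of this class is
$\Theta\big(\frac{\kappa}{\log\kappa}\log\frac1\varepsilon\big)$.
The lower bound holds for all randomized first-order methods, on functions that also satisfy the Polyak--\L{}ojasiewicz inequality. The upper bound is attained by extrapolating runs of gradient descent. Averaging over $\bigO(\log\kappa)$ steps thus reduces the best possible gain over gradient descent from $\sqrt\kappa$ to $\log\kappa$.
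\end{abstract}

\section{Introduction}

On $L$-smooth, $\mu$-strongly convex functions, Nesterov's momentum lowers the cost of minimization from order $\kappa=L/\mu$ to order $\sqrt\kappa$ \cite{nesterov}. Much effort has gone into finding the non-convex geometry that retains this gain. The Polyak--\L{}ojasiewicz (PL) inequality \cite{polyak63} is too weak, since gradient descent is optimal among deterministic methods under it \cite{yue}. A sufficient condition is
\begin{equation}\label{eq:sa}
\aim_\mu(x):=\dotprod{\nabla f(x),x-x^\ast}-\big(f(x)-f^\ast\big)-\frac\mu2\norm{x-x^\ast}^2\ \ge\ 0
\end{equation}
for all $x$ \cite{hinder,wang23}. This inequality is known as strong star-convexity, quasi-strong convexity \cite{necoara}, or \emph{strong aiming} \cite{gupta}. Hermant \cite{hermant} isolates its angular content,
\begin{equation}\label{eq:ac}
\dotprod{\nabla f(x),x-x^\ast}\ge a\norm{\nabla f(x)}\norm{x-x^\ast},
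\end{equation}
and obtains accelerated bounds for PL functions when $a$ is large enough.

Realistic landscapes are not expected to satisfy such inequalities everywhere, and the evidence for them consists of measurements along training trajectories \cite{guille22,guille24}. For this reason \cite[Section 6]{hermant} proposes to require aiming only \emph{on average along the path}, and shows that the accelerated bounds persist. That hypothesis concerns the path of the accelerated method itself. It leaves open whether a favorable average geometry, as seen by gradient descent, is a reason for momentum to work. We study this question in a strong form.

\begin{quote}
\emph{Suppose that every trajectory of gradient descent aims at the minimizer on average, over every short window of steps. How fast can the function be minimized?}
\end{quote}

\subsection{Contributions}
Below, $C$ is a universal constant and complexities are dimension-free.

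\smallskip\noindent\textbf{(1.)}
We construct smooth PL functions on which \eqref{eq:sa} holds on average along every trajectory of gradient flow, and of gradient descent with stepsizes at most $1/L$, over every time window of length at least $C\log(\kappa)/L$. Every randomized first-order method needs $\Omega\big(\frac{\kappa}{\log\kappa}\log\frac1\varepsilon\big)$ queries to minimize them (Theorem~\ref{thm:lower}). A lower bound for the averaged form of \eqref{eq:ac} follows (Corollary~\ref{cor:angle}).

\smallskip\noindent\textbf{(2.)}
We show that the remaining logarithmic gain is real. If \eqref{eq:sa} holds on average over windows of $m\le\kappa$ steps, a deterministic method uses $\bigO\big(\frac{\kappa}{\log(2\kappa/m)}\log\frac1\varepsilon\big)$ queries (Theorem~\ref{thm:upper}).

\smallskip\noindent\textbf{(3.)}
These bounds determine the complexity up to a universal factor for $C\log\kappa\le m\le\kappa^{0.99}$. The same proofs settle the case $\mu=0$ for the corresponding range of windows (Corollary~\ref{cor:tight}).

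\subsection{Related Work on Aiming Conditions}
The closest work is \cite{hermant}, from which we take the idea of averaging an aiming condition along a trajectory. Our results do not contradict it. They show that its hypothesis on the momentum trajectory cannot in general be replaced by one on gradient trajectories.

Pointwise aiming conditions are studied in \cite{necoara,hinder,wang23,liu,gupta}. Gradient descent is optimal under a restricted secant inequality and an upper error bound \cite{guille22}; that class is also defined pointwise, and imposes no smoothness. In \cite{wang22}, the heavy ball method is shown to accelerate under an assumption on the Hessian averaged along segments ending at the minimizer, which is a different kind of average.

Our lower bound uses the classical devices of revealing few coordinates per query and of hiding the others by a random rotation \cite{woodworth,carmon}. Its new ingredient is a gradient system that behaves like a ratchet, in loose analogy with models of molecular motors \cite{reimann}. Our algorithm combines a Polyak-type stepsize \cite{polyak69}, a target level as in level methods \cite{lnn}, and an outer step along the displacement of several gradient steps, as in Lookahead \cite{lookahead}.

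\section{Background}
Throughout, $f:\R^d\to\R$ is continuously differentiable, $x^\ast$ is a global minimizer, $f^\ast=f(x^\ast)$, and $\kappa=L/\mu$.

\subsection{Algorithms and Equations}
Gradient descent and gradient flow are
\begin{equation}\label{eq:gd}\tag{GD}
x_{k+1}=x_k-\gamma_k\nabla f(x_k),
\end{equation}
\begin{equation}\label{eq:gf}\tag{GF}
\dot x_t=-\nabla f(x_t).
\end{equation}
The \emph{duration} of a finite run of \eqref{eq:gd} is the sum of its stepsizes.

A \emph{first-order method} queries $(f(y),\nabla f(y))$ at points $y$ chosen adaptively, and possibly at random. It receives the parameters of the class, a point $x_0$ and a bound $\Delta\ge f(x_0)-f^\ast$. The \emph{complexity} of a class is the least number of queries with which some method, in every dimension and on every member of the class, returns a point $x$ such that $f(x)-f^\ast\le\varepsilon\Delta$ with probability at least $1/2$.

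\subsection{Aiming on Average}
\begin{definition}
$\ls$ is the set of functions such that $f(y)\le f(x)+\dotprod{\nabla f(x),y-x}+\frac L2\norm{y-x}^2$ for all $x,y$. $\pl$ is the set of functions such that $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^\ast)$ for all $x$.
\end{definition}

For $f\in\ls$ and $\gamma_k\le1/L$, the descent lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:descent}
\gamma_k\norm{\nabla f(x_k)}^2\le2\big(f(x_k)-f(x_{k+1})\big),\qquad
\norm{x_k-x_0}^2\le2\big(f(x_0)-f(x_k)\big)\sum_{j<k}\gamma_j .
\end{equation}

\begin{definition}\label{def:avg}
Let $m\ge1$, $\mu\ge0$ and $a>0$. A function $f\in\ls$ belongs to $\sa{\mu}{m}$ if it has a minimizer $x^\ast$ such that, from every $x_0$, the iterates of \eqref{eq:gd} with $\gamma_k=1/L$ satisfy
\[\sum_{k<m}\aim_\mu(x_k)\ge0 .\]
The class $\ac$ is defined in the same way by the inequality
\[\sum_{k<m}\dotprod{\nabla f(x_k),x_k-x^\ast}\ge a\sum_{k<m}\norm{\nabla f(x_k)}\norm{x_k-x^\ast}.\]
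\end{definition}

For $m=1$ these are the conditions \eqref{eq:sa} and \eqref{eq:ac}. The continuized Nesterov method \cite{even} minimizes functions of $\sa{\mu}{1}$ with $\bigO(\sqrt\kappa\log(1/\varepsilon))$ queries \cite{wang23}. For gradient descent, averaging over $m\le\kappa$ steps changes the guarantee only by a constant factor.

\begin{lemma}\label{lem:basic}
Let $f\in\sa{\mu}{m}$ with $\mu>0$. For every $x_0$, \eqref{eq:gd} with $\gamma_k=1/L$ satisfies
\[f(x_m)-f^\ast\le\frac{f(x_0)-f^\ast}{1+m/\kappa},\qquad\text{and}\qquad
\norm{x_0-x^\ast}^2\le\frac{32}{\mu}\big(f(x_0)-f^\ast\big).\]
\end{lemma}
The proof is in Appendix~\ref{app:basic}. Table~\ref{tab} places our results between the known ones.

\begin{table}[h]
\centering
\caption{Number of queries for $L$-smooth functions, omitting the factor $\log(1/\varepsilon)$. The lower bound of \cite{yue} is for deterministic methods.}
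\label{tab}
\vspace{0.4em}
\begin{tabular}{|l|l|l|}
\hline
Function class & GD & Best method\\\hline
$\sa{\mu}{1}$ (pointwise) & $\bigO(\kappa)$ & $\bigO(\sqrt\kappa)$ \cite{wang23}\\\hline
$\sa{\mu}{m}$, $C\log\kappa\le m\le\kappa^{0.99}$ & $\bigO(\kappa)$ & $\Theta(\kappa/\log\kappa)$ (this work)\\\hline
$\pl$ & $\bigO(\kappa)$ & $\Theta(\kappa)$ \cite{yue}\\\hline
\end{tabular}
\end{table}

\section{Averaging Destroys Polynomial Acceleration}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $\kappa\ge C$, $\varepsilon\in(0,1/2]$ and $\Delta>0$. There are a dimension $d$ and a family of functions $f\in\pl$ on $\R^d$, each with $L$-Lipschitz gradient, a unique minimizer and $f(0)-f^\ast=\Delta$, such that:
\begin{enumerate}[label=(\roman*)]
\item For each $f$ in the family, every run of \eqref{eq:gd} with stepsizes in $(0,1/L]$ and duration at least $C\log(\kappa)/L$ satisfies $\sum_k\gamma_k\aim_\mu(x_k)\ge0$. Every solution of \eqref{eq:gf} satisfies $\int_0^T\aim_\mu(x_t)\,dt\ge0$ for all $T\ge C\log(\kappa)/L$. In particular, $f\in\sa{\mu}{m}$ for all $m\ge C\log\kappa$.
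\item For every first-order method that makes at most $c\frac{\kappa}{\log\kappa}\log\frac1\varepsilon$ queries, there is an $f$ in the family on which the output $x$ satisfies $f(x)-f^\ast>\varepsilon\Delta$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

The functions are built in Section~\ref{sec:hard}, and the proof is completed in Appendix~\ref{app:lower}. Since \eqref{eq:sa} implies strong quasar-convexity with any parameter $\tau\le1$, the theorem also applies to the averaged forms of those conditions. For the angular condition it gives the following.

\begin{corollary}\label{cor:angle}
There are universal constants $c,C>0$ with the following property. Let $\kappa\ge C$, $m\ge C\log\kappa$ and $\varepsilon\le1/2$. Set $h=1+\log m$, let $0<a\le1/(4h)$, and put $\kappa'=\min\{\kappa,\,m/(4ha^2)\}$. The complexity of $\pl\cap\ac$ is at least $c\frac{\kappa'}{\log\kappa'}\log\frac1\varepsilon$.
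\end{corollary}
The proof is in Appendix~\ref{app:basic}.

\paragraph{Comparison of Convergence Rates}
On $\pl\cap\ls$, the pointwise condition \eqref{eq:ac} gives momentum a linear rate of order at least $a\kappa^{-3/4}$ \cite[Theorem 5.3]{hermant}. For $a=\kappa^{-1/8}$ this is $\kappa^{-7/8}$, a polynomial gain over gradient descent. If the same $a$ holds only on average over windows of order $\kappa^{3/4}\log\kappa$ steps, Corollary~\ref{cor:angle} shows that no rate better than order $\log(\kappa)/\kappa$ is possible.

\section{A Logarithmic Acceleration Survives}\label{sec:upper}

Along a run of gradient descent, the function cannot drop substantially on each of the intervals $[k,2k]$, $k=m,2m,4m,\dots$. On an interval where it drops little, the displacement is short by \eqref{eq:descent}. By the averaged condition it still brings the iterate closer to $x^\ast$, so it can be safely extrapolated.

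\paragraph{The Procedure}
The input is a level $\bar f$, a tolerance $\delta>0$, a point $z$ and an integer $J\ge1$. The following \emph{round} is repeated.
\begin{enumerate}
\item Run \eqref{eq:gd} from $x_0=z$ with $\gamma_k=1/L$, and write $v_k=f(x_k)-\bar f$. As soon as an iterate has $v_k\le\delta$, return it.
\item Interrupt the run at step $2k$ for the first $k\in\{m,2m,\dots,2^{J-1}m\}$ such that
\begin{equation}\label{eq:test}
\frac1{v_{2k}}-\frac1{v_k}\le\frac1{J\delta}.
\end{equation}
\item Replace $z$ by $x_k+\alpha(x_{2k}-x_k)$, where $\alpha=\max\{1,\,J\delta/(2v_{2k})\}$.
\end{enumerate}
If no point is returned, the numbers $1/v_k$ lie in $(0,1/\delta)$. The $J$ differences in \eqref{eq:test} then sum to less than $1/\delta$, so one of them passes the test.

\begin{lemma}\label{lem:procedure}
Let $f\in\sa{0}{m}$, $\bar f\ge f^\ast$ and $\norm{z-x^\ast}\le R$. The procedure returns after at most $6LR^2/(J\delta)+2^Jm+1$ queries.
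\end{lemma}
\begin{proof}
Normalize $L=1$. Consider a completed round, and write $r_j=\norm{x_j-x^\ast}$, $v=v_{2k}$ and $D=v_k-v_{2k}$.

\smallskip\noindent\textbf{Step 1 (gradient steps).}
We have $r_{j+1}^2=r_j^2-2\dotprod{\nabla f(x_j),x_j-x^\ast}+\norm{\nabla f(x_j)}^2$. Sum this over a window of $m$ steps. By Definition~\ref{def:avg} and \eqref{eq:descent}, the squared distance drops over the window by at least $2\sum_j(f(x_{j+1})-f^\ast)$. Hence
\[r_k\le r_0,\qquad r_{2k}^2\le r_k^2-2kv,\qquad\norm{x_{2k}-x_k}^2\le2kD,\]
where the last inequality is \eqref{eq:descent}.

\smallskip\noindent\textbf{Step 2 (extrapolation).}
The test \eqref{eq:test} reads $J\delta D\le v(v+D)$, so $(\alpha-1)D\le v/2$. The new point $z^+$ satisfies
\[\norm{z^+-x^\ast}^2=(1-\alpha)r_k^2+\alpha r_{2k}^2+\alpha(\alpha-1)\norm{x_{2k}-x_k}^2\le r_k^2-\alpha kv\le r_0^2-\frac{kJ\delta}{2}.\]
The values of $k$ in the completed rounds therefore sum to at most $2R^2/(J\delta)$. Each such round uses $2k+1\le3k$ queries, and the last round uses at most $2^Jm+1$.
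\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\le m\le\kappa$ and $\varepsilon\le1/2$. A deterministic method finds $x$ with $f(x)-f^\ast\le\varepsilon\Delta$, for every $f\in\sa{\mu}{m}$, using $\bigO\big(\frac{\kappa}{\log(2\kappa/m)}\log\frac1\varepsilon\big)$ queries. It does not need to know $f^\ast$.
\end{theorem}
\begin{proof}
Let $J=\lceil\frac12\log_2(2\kappa/m)\rceil$. An \emph{epoch} starts from a point $x$ and a bound $\Delta'\ge f(x)-f^\ast$. By Lemma~\ref{lem:basic}, $\norm{x-x^\ast}^2\le R^2:=32\Delta'/\mu$. Run the procedure with $z=x$, $\bar f=f(x)-\Delta'/2$ and $\delta=\Delta'/4$, for the number of queries given by Lemma~\ref{lem:procedure}.

If it returns a point, that point has gap at most $3\Delta'/4$. Otherwise $\bar f<f^\ast$, so $x$ itself has gap less than $\Delta'/2$. In both cases the next epoch can use the bound $3\Delta'/4$. An epoch costs at most $768\kappa/J+2\sqrt{2\kappa m}+1=\bigO(\kappa/\log(2\kappa/m))$ queries, and $\bigO(\log(1/\varepsilon))$ epochs suffice.
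\end{proof}

\begin{corollary}\label{cor:tight}
There is a universal constant $C$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\ge C$, $C\log\kappa\le m\le\kappa^{0.99}$ and $\varepsilon\le1/2$, the complexity of $\sa{\mu}{m}$, and of $\sa{\mu}{m}\cap\pl$, is $\Theta\big(\frac{\kappa}{\log\kappa}\log\frac1\varepsilon\big)$.
\item Let $\kappa_\varepsilon=LR^2/\varepsilon\ge C$ and $C\log\kappa_\varepsilon\le m\le\kappa_\varepsilon^{0.99}$. For $f\in\sa{0}{m}$ with $\norm{x_0-x^\ast}\le R$, the complexity of reaching $f(x)-f^\ast\le\varepsilon$ is $\Theta(\kappa_\varepsilon/\log\kappa_\varepsilon)$.
\end{enumerate}
\end{corollary}
Statement (i) combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. Statement (ii) is proved at the end of Appendix~\ref{app:lower}.

\section{The Hard Function}\label{sec:hard}

\subsection{The Mechanism}
We begin with an informal description. There are $N$ coordinates, each of which must travel from $0$ to $1$. A coordinate close to $0$ is \emph{hidden}, and the gradient normally does not reveal it. In the hard region, $f-f^\ast$ and $\mu\norm{x-x^\ast}^2$ are both of order $1/K$, with $K\asymp\log N$. Thus $\kappa\asymp KN$.

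Suppose that the uncovered coordinates are at squared distance $Z$ from their targets. Pulling on them with a force of size $1/(K\sqrt Z)$ provides the aiming that \eqref{eq:sa} requires, and gives away nothing new. The pull comes from a ratchet. A pointer scans the coordinates, and moves $K$ times faster than the squared distance decreases. The pull acts only while the pointer is over uncovered coordinates. When the pointer meets a hidden coordinate, the pull stops and that coordinate is pushed out of hiding, which takes $\bigO(1)$ steps.

Gradient descent therefore aims on average while uncovering only $\bigO(1)$ coordinates per step. A method that jumps ahead merely moves the pointer, and also learns $\bigO(1)$ coordinates. Along a trajectory $Z$ grows, and each doubling of $Z$ lowers $f$ by about $1/K^2$. The total, $\log(N)/K^2$, must stay below $1/K$, which explains the logarithm. Each size of $Z$ needs its own ratchet. An extra variable $s$ selects one, and the time it takes to do so is the reason for windows of length $\log\kappa$.

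\subsection{Construction}
Set $c_1=10^{-5}$. We take $\eta>0$ to be a sufficiently small universal constant, and then $N$ sufficiently large. In this section and in Appendix~\ref{app:layer}, $C$ denotes constants independent of $\eta$ and $N$, and $C_\eta$ denotes constants that depend only on $\eta$. Put
\[K=\frac{\log N}{\eta},\quad I=\lfloor\log_4(\eta N)\rfloor,\quad q=\frac{\eta}{KN},\quad t_u=4^u,\quad\sigma_u=\frac{2^{-u}}{K}\quad(0\le u\le I).\]
Then $I+5\le\eta K$, $\eta N/4<t_I\le\eta N$ and $\sigma_u^2=1/(K^2t_u)$.

\paragraph{Profiles}
Fix $C^\infty$ functions on $\R$ as follows. Only $w$, $p$, $G$ and $\Gamma$ depend on $\eta$.
\begin{itemize}
\item $w$ is even, with $w=0$ on $[-\eta,\eta]$, $w=1$ outside $(-1,1)$, $0\le w'\le3$ on $\R_+$, and $w'\ge1$ on $[2\eta,\frac12]$.
\item $p$ is supported in $[-3\eta,\frac12]$, with $0\le p\le4\eta$ and $p'\ge-\frac12$ everywhere, $p'\ge0$ on $(-\infty,3\eta]$, and $p'\ge\frac12$ on $[-2\eta,2\eta]$.
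\item $\Phi(v)=v$ for $v\le25$, $\Phi$ is constant on $[50,\infty)$, and $0\le\Phi'\le1$.
\item $H=0$ on $(-\infty,-1]$, $H=1$ on $[1,\infty)$, $H(0)=\frac12$, and $0\le H'\le1$.
\item $\chi=1$ on $(-\infty,1]$, $\chi=-1$ on $[4,\infty)$, and $-1\le\chi'\le0$.
\item $\beta:\R\to[0,1]$ equals $1$ on $[-4,4]$ and is supported in $[-5,5]$.
\item $\omega$ is nondecreasing, with $\omega=0$ on $(-\infty,\frac14]$ and $\omega=1$ on $[\frac12,\infty)$.
\item $G$ is nondecreasing, $G\le c_1$, $G(v)=c_1v$ for $v\le1-2\eta^2$, and $G$ is constant on $[1-\eta^2,\infty)$.
\item $\Gamma$ is convex, with $\Gamma=0$ on $(-\infty,-4\eta^2]$ and $\Gamma'=1$ on $[-3\eta^2,\infty)$.
\end{itemize}
Let $B$ be the $\frac N4$-periodization of $\beta$. Let $b$ be the $\frac N4$-periodization of a fixed smooth probability density supported in $[-1,1]$. Let $S$ be the periodic function with $S'=4/N-b$ and $\min S=0$, so that $0\le S\le1$.

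\paragraph{One Ratchet}
Fix a \emph{scale} $u\in[0,I]$. We omit the index $u$ when it is clear. For $x\in\R^N$, set
\[y_j=\frac{x_j}{\sigma},\quad w_j=w(y_j),\quad\rho_j=\int_{x_j}^12(1-v)\,w\Big(\frac v\sigma\Big)dv,\quad\rho=\sum_{j=1}^N\rho_j,\quad\varphi_j=K\rho+\sum_{k=1}^{j}\rho_k ,\]
with $\varphi_0=K\rho$. The number $\rho_j$ is the squared distance $(1-x_j)^2$, flattened near $x_j=0$. Coordinate $j$ occupies the \emph{cell} $[\varphi_{j-1},\varphi_j]$, and the pointers are the points of $\frac N4\Z$. We have $\rho_j=(1-x_j)^2$ for $x_j\ge\sigma$, and
\begin{equation}\label{eq:mass}
\begin{gathered}
\max\Big\{\tfrac34(1-x_j)^2,\ (1-x_j)^2-4\sigma\Big\}\le\rho_j\le(1-x_j)^2,\\
\rho_j\ge0.9\ \text{ if }x_j\le\sigma,\qquad\rho_j\le1.1\ \text{ if }|x_j|\le\sigma .
\end{gathered}
\end{equation}
Define
\[Z=\sum_jw_j\rho_j,\qquad D=\sum_jw_j\int_{\varphi_{j-1}}^{\varphi_j}S,\qquad\Pi=\sum_jB(\varphi_j)p(y_j),\qquad Y=\sum_{j:\,x_j<0}w_j .\]
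Note that $0\le D\le Z$. For $s\in\R$ and $\theta\in[0,1]$, set $Q=Z+D+\theta\beta(Ks-u)\Pi$ and
\[\psi_u(x,s;\theta)=-\Phi\Big(\frac Qt\Big)+15\,\Phi\Big(\frac Y{3t}\Big)+H(Ks-u)\,\chi\Big(\frac Zt\Big).\]
The term $D$ creates the pull, and $\Pi$ the push. The term in $Y$ makes coordinates cross the hidden zone from left to right. The last term guides $s$.

\paragraph{One Layer}
Let $\one=(1,\dots,1)\in\R^N$, $\xi(x)=\norm{x-\one}^2/N$, and
\[\psi(x,s;\theta)=\sum_{i=0}^I\psi_i(x,s;\theta)+\int_0^I\psi_u(x,s;0)\,du .\]
Let $\nu$ be the sum of Lebesgue measure on $[0,I]$ and counting measure on $\{0,\dots,I\}$. Then $\psi=\int\psi_u\,d\nu$, with $\theta$ replaced by $0$ at non-integer scales. Writing $\rho^{(I)}$ for $\rho$ at scale $I$, define
\begin{equation}\label{eq:F}
F(x,s;\theta)=\omega(\xi)\Big(\frac{\psi}{K^2}+q\norm x^2\Big)+\frac{G(\xi)}K+\frac1{\eta K}\Gamma\Big(\frac{\rho^{(I)}}N-1\Big)+\dist\big(s,[0,\tfrac IK]\big)^2+qs^2 .
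\end{equation}
The symbol $\nabla F$ denotes the gradient in $(x,s)$. The parameter $\theta$ will be used to switch a layer on once the previous layer has been solved.

\subsection{Properties of a Layer}
The next four lemmas are proved in Appendix~\ref{app:layer}.

\begin{lemma}[Regularity]\label{lem:reg}
As a function of $(x,s,\theta)$, $F$ has a $C_\eta$-Lipschitz gradient, and $|\partial_\theta F|\le C/K^2$. Moreover,
\[F\ge\frac{\norm{x-\one}^2+s^2}{C_\eta KN},\qquad F(0,0;\theta)\le\frac{1.05\,c_1}K,\qquad F\ge\frac{0.95\,c_1}K\ \text{ if }\xi\ge1-\eta^2 .\]
\end{lemma}

\begin{lemma}[Pointwise aiming]\label{lem:point}
Let $\Sigma=\dotprod{\nabla F,(x-\one,s)}-\frac74F$, and let $P\ge0$ be the function defined in \eqref{eq:P}.
\begin{enumerate}[label=(\roman*)]
\item Everywhere, $\Sigma\ge P/8-2c_1/K$.
\item If $\xi\le\frac14$, then $\Sigma\ge0$.
\item If $\frac14\le\xi\le1-2\eta^2$, or if $\xi\ge1-2\eta^2$ and $Z_I\ge t_I/2$, then $\Sigma\ge c_1/(20K)$.
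\end{enumerate}
\end{lemma}

The remaining region is handled by the ratchet.

\begin{lemma}[The ratchet never stalls]\label{lem:ratchet}
Consider a run of \eqref{eq:gd} on $F(\cdot,\cdot\,;1)$, with stepsizes at most $1$ and duration in $[13,14]$. If its first point satisfies $\xi\ge0.9$ and $Z_I\le t_I/2$, then
\[\sum_k\gamma_k\big(KP+K^2\norm{\nabla F}^2\big)\ge\frac1{200},\]
where the $k$th term is evaluated at the $k$th iterate.
\end{lemma}

\begin{lemma}[Few coordinates are revealed]\label{lem:hide}
Let $\mathcal J\subset\{1,\dots,N\}$ with $|\mathcal J|\le\eta^2N/2$, and suppose that $|x_j|<\eta\sigma_I$ for $j\notin\mathcal J$. Then $\xi>1-\eta^2$. There is a set $\mathcal J'$ of at most $C$ indices, determined by $(x_{\mathcal J},s)$, such that $F-q\norm x^2$ and its first derivatives are determined by $(x_{\mathcal J\cup\mathcal J'},s,\theta)$, and its derivative in $x_j$ vanishes for $j\notin\mathcal J\cup\mathcal J'$. For the function $F(\cdot,\cdot\,;0)$ one can take $\mathcal J'=\emptyset$.
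\end{lemma}

\section{Discussion}
On the functions of Theorem~\ref{thm:lower}, every gradient trajectory passes the averaged test for strong aiming, on windows much shorter than the $\sqrt\kappa$ steps over which momentum acts. Still, no method gains more than a logarithm. Averaged measurements of \eqref{eq:sa} along gradient descent therefore cannot, on their own, certify a polynomial acceleration.

Our results have limits. We do not determine the complexity for $2\le m<C\log\kappa$, and our two bounds can differ by up to a factor $\log\kappa$ when $m$ is close to $\kappa$. The lower bound is a worst-case statement in high dimension, and its constants are not optimized. It does not say that momentum fails on any particular learning problem.

\begin{thebibliography}{99}
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
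\bibitem{even} M. Even, R. Berthier, F. Bach, N. Flammarion, H. Hendrikx, P. Gaillard, L. Massouli\'e, A. Taylor. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. \emph{NeurIPS}, 2021.
\bibitem{guille22} C. Guille-Escuret, B. Goujaud, A. Ibrahim, I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.
\bibitem{guille24} C. Guille-Escuret, H. Naganuma, K. Fatras, I. Mitliagkas. No wrong turns: the simple geometry of neural networks optimization paths. \emph{ICML}, 2024.
\bibitem{gupta} K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.
\bibitem{hermant} J. Hermant. Acceleration for Polyak--\L{}ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
\bibitem{hinder} O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}, 2020.
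\bibitem{lnn} C. Lemar\'echal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. \emph{Mathematical Programming}, 69:111--147, 1995.
\bibitem{liu} C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. \emph{NeurIPS}, 2023.
\bibitem{necoara} I. Necoara, Y. Nesterov, F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Mathematical Programming}, 175:69--107, 2019.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{polyak63} B. T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.}, 3(4):864--878, 1963.
\bibitem{polyak69} B. T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 9(3):14--29, 1969.
\bibitem{reimann} P. Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Physics Reports}, 361:57--265, 2002.
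\bibitem{wang22} J.-K. Wang, C.-H. Lin, A. Wibisono, B. Hu. Provable acceleration of heavy ball beyond quadratics for a class of Polyak--\L{}ojasiewicz functions when the non-convexity is averaged-out. \emph{ICML}, 2022.
\bibitem{wang23} J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. \emph{ICLR}, 2023.
\bibitem{woodworth} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{yue} P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak--\L{}ojasiewicz functions. \emph{COLT}, 2023.
\bibitem{lookahead} M. R. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Elementary Consequences of the Averaged Condition}\label{app:basic}
In this section $L=1$, $f_j=f(x_j)-f^\ast$, $g_j=\norm{\nabla f(x_j)}$ and $r_j=\norm{x_j-x^\ast}$.

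\subsection{Proof of Lemma~\ref{lem:basic}}
Over any number of consecutive windows, $\sum_j(f_j+\frac\mu2r_j^2)\le\sum_jg_jr_j$. Use $g_jr_j\le g_j^2/(2\mu)+\frac\mu2r_j^2$ and \eqref{eq:descent} on one window. This gives $mf_m\le\kappa(f_0-f_m)$, which is the first claim.

Dropping the terms $f_j$ and using the Cauchy--Schwarz inequality gives instead
\[\sum_{j\ge0}r_j^2\le4\kappa^2\sum_{j\ge0}g_j^2\le8\kappa^2f_0.\]
We may assume $r_0^2>8\kappa f_0$. Then \eqref{eq:descent} gives $r_j\ge r_0/2$ for $0\le j\le\kappa$. Hence $\kappa r_0^2/4\le8\kappa^2f_0$. \qed

\subsection{Proof of Corollary~\ref{cor:angle}}
Let $\mu'=1/\kappa'\ge\mu$, $f\in\sa{\mu'}{m}$ and $U=\sum_{j<m}(f_j+\frac{\mu'}2r_j^2)$. Set $\Lambda=\sum_{j<m}g_j$ and $r=\min_{j<m}r_j$. By the Cauchy--Schwarz inequality, \eqref{eq:descent} and summation by parts,
\[\Lambda^2\le h\sum_{j<m}(j+1)g_j^2\le2h\sum_{j<m}f_j .\]
Hence $U\ge\Lambda^2/(2h)+m\mu'r^2/2$. Since $r_j\le r+\Lambda$,
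\[\sum_{j<m}g_jr_j\le\Lambda r+\Lambda^2\le\Big(\sqrt{h\kappa'/m}+2h\Big)U\le\frac Ua .\]
Thus $\sa{\mu'}{m}\subset\ac$. Also $\mathrm{PL}^{\mu'}\subset\pl$ and $\kappa'\ge\min\{\kappa,m\}$. It remains to apply Theorem~\ref{thm:lower} with $\kappa'$. \qed

\section{Proofs of Section~\ref{sec:hard}}\label{app:layer}
Call a scale \emph{active} at $x$ if $Z\le50t$. At an inactive scale, $\Phi(Q/t)$ and $\chi(Z/t)$ are locally constant, because $Q\ge Z$.

At an active scale, $\rho\le Z+1.1N\le2N$, so the cells cover at most $C$ periods. Therefore $\int_{\varphi_0}^{\varphi_N}|S'|\le C$. By \eqref{eq:mass}, the numbers $\varphi_j$ with $|x_j|\le\sigma$ are $0.9$-separated. Hence, at an active scale,
\begin{equation}\label{eq:few}
\#\{j:\ |x_j|\le\sigma,\ \dist(\varphi_j,\tfrac N4\Z)\le5\}\le C,\qquad 0\le\Pi\le C\eta\le1 .
\end{equation}
Finally, $|\psi_u|\le C$ at every scale, so $|\psi|/K^2\le C\eta/K$.

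\subsection{The Forces}
Regard $w_j$, $\rho_j$ and $p(y_j)$ as independent variables, and set
\[\lambda=\sum_jw_j\int_{\varphi_{j-1}}^{\varphi_j}b\ \ge0 .\]
Since $\partial\varphi_k/\partial\rho_j=K+1_{\{j\le k\}}$ and $S'=4/N-b$,
\begin{equation}\label{eq:dD}
\frac{\partial D}{\partial\rho_j}=K\Big(\frac{4Z}N-\lambda\Big)+w_jS(\varphi_j)+\sum_{k>j}w_k\big(S(\varphi_k)-S(\varphi_{k-1})\big).
\end{equation}
At an active scale, $\lambda$ and the last two terms are bounded by $C$, and $|\partial\Pi/\partial\rho_j|\le C\eta K$ by \eqref{eq:few}. As $d\rho_j/dx_j=-2w_j(1-x_j)$, the chain rule gives
\begin{equation}\label{eq:force}
-\frac1{K^2}\frac{\partial\psi_u}{\partial x_j}=\underbrace{\sigma\pi_j+2K\sigma^2\,\Phi'(Q/t)\,\lambda\,w_j(1-x_j)}_{v^+_{u,j}}+\underbrace{2\sigma^2\epsilon_j\,w_j(1-x_j)}_{v^-_{u,j}} .
\end{equation}
Here
\begin{align*}
\pi_j={}&w'(y_j)\Big[\Phi'\big(\tfrac Qt\big)\Big(\rho_j+\int_{\varphi_{j-1}}^{\varphi_j}S\Big)+H(Ks-u)\big|\chi'\big(\tfrac Zt\big)\big|\rho_j-5\,\Phi'\big(\tfrac Y{3t}\big)1_{\{x_j<0\}}\Big]\\
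&+\Phi'\big(\tfrac Qt\big)\,\theta\,\beta(Ks-u)B(\varphi_j)\,p'(y_j).
\end{align*}
The remainder $\epsilon_j$ vanishes at inactive scales. At active scales,
\begin{equation}\label{eq:eps}
|\epsilon_j|\le C\big(1+Kt/N+\eta K\,1_{\{|Ks-u|\le5\}}\big).
\end{equation}
Set $v^\pm_j=\int v^\pm_{u,j}\,d\nu(u)$.

\begin{lemma}\label{lem:force}
\begin{enumerate}[label=(\roman*)]
\item We have $\pi_j\ge0$, and $\pi_j=0$ if $|x_j|\ge\sigma$. Hence $v^+_{u,j}(1-x_j)\ge0$.
\item Suppose that $Z\le12t$, so that $\Phi'(Q/t)=1$. At a non-integer scale, $\pi_j\ge0.9|w'(y_j)|$. At an integer scale, if $\theta\beta(Ks-u)B(\varphi_j)=1$ and $|y_j|\le\frac12$, then $\pi_j\ge\frac13$.
\item $\sum_j|v_j^-||1-x_j|\le C\eta/K$.
\item If $i\in\{0,\dots,I\}$ and $|Ks-i|\le4$, then $|v_j^-|+2q|x_j|\le(|x_j|+\sigma_i)/20$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) and (ii). Let $-1\le y_j<0$, so that $w'\le0\le p'$. At an active scale, $Y\le Z/0.9\le75t$, so the bracket is at most $3.3-5\le-1$. At an inactive scale the bracket is nonpositive. Now let $0\le y_j\le1$. The bracket is at least $0.9\,\Phi'(Q/t)$. Moreover $p'\ge-\frac12$, and $p'<0$ only at points where $w'\ge1$. This proves (i) and the first bound in (ii). For the second bound, use $|w'|\ge1$ when $2\eta\le|y_j|\le\frac12$, and $p'\ge\frac12$ when $|y_j|\le2\eta$.

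(iii) At an active scale, $\sigma^2\sum_jw_j(1-x_j)^2\le C/K^2$. By \eqref{eq:eps}, the sum in (iii) is at most $CK^{-2}(I+1+Kt_I/N+\eta K)\le C\eta/K$.

(iv) If $w_j\ne0$ at scale $u$, then $\sigma_u\le|x_j|/\eta$. The three terms of \eqref{eq:eps} therefore give
\[|v_j^-|\le C\Big(\frac{|x_j|}{\eta K}+\frac{I+1}{KN}+\eta K\sigma_i^2\Big).\]
The claim follows from $1/(K\sqrt N)\le\sigma_i\le1/K$.
\end{proof}

Let $T=\frac1{\eta K}\Gamma(\rho^{(I)}/N-1)$ be the third term of \eqref{eq:F}. Define
\begin{equation}\label{eq:P}
V=\omega(\xi)\,v^+-\nabla_x\Big(\frac{G(\xi)}K+T\Big),\qquad P=\sum_jV_j(1-x_j).
\end{equation}
Every contribution to $V_j$ is zero or has the sign of $1-x_j$. In particular, $P=\sum_j|V_j||1-x_j|$, and $P$ is at least any one of its contributions.

\subsection{Proof of Lemma~\ref{lem:reg}}
Fix a unit direction in the variables $(x,s,\theta)$, and let $e$ be its $x$-component. Dots denote derivatives in this direction.

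\smallskip\noindent\textbf{Step 1 (the scales are almost orthogonal).}
Set
\[A_u^2=\sum_{j:\ \eta\sigma\le|x_j|\le\sigma}e_j^2,\qquad E_u=\sum_jc_{u,j}|e_j|,\qquad c_{u,j}=\frac{w_j|1-x_j|}{\sqrt t}\,1_{\{u\text{ active}\}} .\]
Each index $j$ enters $A_u$ for $u$ in an interval of length at most $\log_2(1/\eta)$. Hence $\int A_u^2\,d\nu\le C_\eta$. For active scales $u\le u'$,
\[\dotprod{c_u,c_{u'}}\le\tfrac43Z_u\,2^{-u-u'}\le C\,2^{-|u-u'|}.\]
By Schur's test, $\int E_u^2\,d\nu\le C$. Also $A_u\le1$ and $E_u\le C$.

\smallskip\noindent\textbf{Step 2 (one active scale).}
Since $w\ge0$ has a bounded second derivative, $(w')^2\le C_\eta w$. Thus $\sum_jw'(y_j)^2\le C_\eta t$. Write $\lesssim$ for inequalities up to a factor $C_\eta$, and recall that $1/\sigma=K\sqrt t$. Then
\begin{gather*}
\max_j|\dot w_j|\lesssim K\sqrt t\,A,\qquad\sum_j|\dot w_j|\lesssim KtA,\qquad\sum_j|\ddot w_j|\lesssim K^2tA^2,\qquad\sum_j|\dot w_j\dot\rho_j|\lesssim K\sqrt t\,A^2,\\
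\sum_j|\dot\rho_j|=2\sqrt t\,E,\qquad\sum_j|\ddot\rho_j|\lesssim1+K\sqrt t\,A^2,\qquad|\dot\varphi_j|\lesssim K\sqrt t\,E,\qquad|\ddot\varphi_j|\lesssim K^2t .
\end{gather*}
With the convention $w_0=w_{N+1}=0$, we have
\begin{align*}
\dot D&=\sum_j\dot w_j\int_{\varphi_{j-1}}^{\varphi_j}S+\sum_j\frac{\partial D}{\partial\rho_j}\dot\rho_j,\\
\ddot D&=\sum_j\ddot w_j\int_{\varphi_{j-1}}^{\varphi_j}S+2\sum_j\dot w_j\Big(S(\varphi_j)\dot\rho_j+\big(S(\varphi_j)-S(\varphi_{j-1})\big)\dot\varphi_{j-1}\Big)\\
&\qquad+\sum_{j=0}^N(w_j-w_{j+1})S'(\varphi_j)\dot\varphi_j^2+\sum_j\frac{\partial D}{\partial\rho_j}\ddot\rho_j .
\end{align*}
Here $|\partial D/\partial\rho_j|\le CK$ by \eqref{eq:dD}. If $0<j<N$ and $w_j\ne w_{j+1}$, then $|x_j|\le\sigma$ or $|x_{j+1}|\le\sigma$. By \eqref{eq:few}, it follows that $\sum_j|w_j-w_{j+1}||S'(\varphi_j)|\le C$. Therefore
\[|\dot D|\lesssim Kt(A+E),\qquad|\ddot D|\lesssim K^2t\big(A^2+E^2+1/t\big).\]
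The same bounds hold for $Z$. They also hold for $Y$, at any scale, whenever $Y\le150t$, since then $\sum_{x_j<0}w'(y_j)^2\lesssim t$. Otherwise $\Phi(Y/(3t))$ is locally constant. By \eqref{eq:few}, the first two derivatives of $\theta\beta(Ks-u)\Pi$ are $\lesssim K\sqrt t$ and $\lesssim K^2t$, and they vanish if $|Ks-u|>5$.

\smallskip\noindent\textbf{Step 3 (summing).}
At every scale we obtain
\[|\ddot\psi_u|\lesssim K^2\big(A_u^2+E_u^2+1/t_u+1_{\{|Ks-u|\le5\}}\big).\]
By Step 1, the Hessian of $\psi/K^2$ is bounded by $C_\eta$. This function is bounded, so its gradient in $(x,s)$ is bounded by $C_\eta$ as well. By \eqref{eq:few}, $|\partial_\theta\psi|\le C$.

The derivatives of $\omega$ and $G$ vanish unless $\xi\le1$, and there $\norm{\nabla\xi}\le2/\sqrt N$ and $\norm x^2\le4N$. For the term $T$, we have $\norm{\nabla^2\rho^{(I)}}\le CK\sqrt N$, and $\norm{\nabla\rho^{(I)}}^2\le CN$ wherever $\Gamma''\ne0$. Hence every term of \eqref{eq:F} has a $C_\eta$-Lipschitz gradient.

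\smallskip\noindent\textbf{Step 4 (values).}
The term $\omega\psi/K^2$ vanishes for $\xi\le\frac14$, and is always at most $C\eta/K$ in absolute value. The other terms of \eqref{eq:F} are nonnegative. For $\xi\le2$ we have $G(\xi)\ge0.45c_1\xi$. For $\xi\ge2$ we have $T\ge(\xi-1.1)/K$, by \eqref{eq:mass}. This gives the growth bound. The last two claims follow from $T(0)\le4\eta/K$ and from $c_1(1-2\eta^2)\le G\le c_1$ on $[1-\eta^2,\infty)$. \qed

\subsection{Proof of Lemma~\ref{lem:point}}
If $\xi\le\frac14$, then $F=c_1\xi/K+\dist(s,[0,I/K])^2+qs^2$. The radial derivative of each of these terms, taken from the point $(\one,0)$, is at least twice its value. This proves (ii), and shows that the last two terms of \eqref{eq:F} always contribute nonnegatively to $\Sigma$.

The term $\omega q\norm x^2$ contributes at least $-4\eta/K$, because $\omega'\ge0$ and $2\dotprod{x,x-\one}\ge\frac74\norm x^2-4N$.

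Next, $|\partial_s\psi|\le CK$, and $\partial_s\psi=0$ unless $|Ks|\le I+5$. Hence $|s\,\partial_s\psi|/K^2\le C\eta/K$. Together with Lemma~\ref{lem:force}(iii) and the bound on $|\psi|$, this shows that $\omega\psi/K^2$ contributes at least $\omega\sum_jv_j^+(1-x_j)-C\eta/K$.

The parts of $P$ due to $G$ and $T$ are
\[P_G=\frac{2\xi G'(\xi)}K,\qquad P_T=\frac{2\Gamma'}{\eta KN}\sum_jw\Big(\frac{x_j}{\sigma_I}\Big)(1-x_j)^2\ge\frac{2\Gamma'Z_I}{\eta KN}.\]
By \eqref{eq:mass}, $\rho^{(I)}/N-1\le Z_I/N+3\sigma_I$. So $T\le P_T/2+5\eta/K$ if $\Gamma'=1$, while $T\le\eta/K$ if $\Gamma'<1$. Altogether,
\[\Sigma\ge\frac{P-P_G}8+P_G-\frac{7G(\xi)}{4K}-\frac{C\eta}K .\]
This gives (i).

If $\frac14\le\xi\le1-2\eta^2$, then $P_G=2G/K$, so $\Sigma\ge c_1/(16K)-C\eta/K$. If $\xi\ge1-2\eta^2$, then $\Gamma'=1$ by \eqref{eq:mass}. In that case $Z_I\ge t_I/2$ implies $P\ge P_T\ge1/(4K)$, and (iii) follows from (i). \qed

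\subsection{Proof of Lemma~\ref{lem:ratchet}}
Assume for contradiction that the sum is less than $1/200$.

\smallskip\noindent\textbf{Step 1 (the state is nearly frozen).}
By the Cauchy--Schwarz inequality, the run has length at most $\sqrt{14/200}/K\le0.3/K$. At its first point, $N\xi\le\frac43(Z_I+1.1N)\le2N$. Thus $0.8\le\xi\le3$ throughout, so that $\omega=1$ and
\[-\nabla_xF=V+v^--2qx,\qquad\sum_j\big(|v_j^-|+2q|x_j|\big)|1-x_j|\le C\eta/K .\]
Let $\delta x_j$ be the increment of $x_j$ in one step. Summing over all steps and coordinates,
\[\sum\big(2|1-x_j||\delta x_j|+|\delta x_j|^2\big)\le\frac2K\Big(\frac1{200}+C\eta\Big)+\frac1{200K^2}\le\frac1{50K}.\]
At every scale, $|d\rho_j/dx_j|\le2|1-x_j|$ and $|d(w_j\rho_j)/dx_j|\le6|1-x_j|/\sigma$. Between any two iterates, therefore,
\begin{equation}\label{eq:frozen}
|\delta\rho_j|\le0.02,\qquad|\delta\varphi_j|\le0.04,\qquad|\delta Z|\le t/8,\qquad|\delta(Ks)|\le0.3 .
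\end{equation}
By averaging, some iterate has $KP\le1$ and $K|\partial_sF|\le0.02$. Call it the \emph{reference iterate}. At this iterate write $\zeta(u)=Z_u/t_u$. The function $\zeta$ is continuous, and $\zeta(I)\le1$ by \eqref{eq:frozen}.

\smallskip\noindent\textbf{Step 2 (the variable $s$ is near a suitable scale).}
Let $\bar s=Ks$ at the reference iterate, and let $d(\bar s)$ be $\bar s$ minus its projection on $[0,I]$. By \eqref{eq:few},
\[\Big|K\partial_sF-\int H'(\bar s-u)\chi(\zeta(u))\,d\nu(u)-2d(\bar s)-2q\bar s\Big|\le C\eta .\]
If $|d(\bar s)|>1$, the integral vanishes and $K|\partial_sF|\ge1$, which is excluded. So the interval $\mathcal I=[\bar s-1,\bar s+1]\cap[0,I]$ is nonempty, and $|q\bar s|\le\eta$.

If $\zeta>4$ on $\mathcal I$, then $I\notin\mathcal I$, and
\[K\partial_sF\le-H(\bar s)+2\min\{\bar s,0\}+C\eta\le-\tfrac12+C\eta .\]
If $\zeta<1$ on $\mathcal I$ and $0\notin\mathcal I$, then
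\[K\partial_sF\ge1-H(\bar s-I)+2\max\{\bar s-I,0\}-C\eta\ge\tfrac12-C\eta .\]
Both cases are excluded. Hence there is $u_0\in\mathcal I$ such that either $1\le\zeta(u_0)\le4$, or $u_0=0$ and $\zeta(0)<1$.

Let $i=\lceil u_0\rceil$. Both $w_j$ and $\rho_j$ are nondecreasing in the scale, and so is $Z_u$. Thus $Z_i\ge t_i/4$ unless $i=0$.

\smallskip\noindent\textbf{Step 3 (the scale $i$ is not saturated).}
We claim that $\zeta(i)\le10$. Otherwise, let $u_1$ be the first point after $u_0$ at which $\zeta=10$. We have $\partial_uw_j=(\log2)\,y_jw'(y_j)$. Also $0\le\partial_u\rho_j\le C\sigma\,1_{\{x_j\le\sigma\}}\le\rho_j$. Therefore
\[t_u\zeta'(u)=\partial_uZ_u-(\log4)Z_u\le\sum_j|w'(y_j)| .\]
Apply Lemma~\ref{lem:force}(ii) to the non-integer scales of $[u_0,u_1]$. Since $\sigma_ut_u\ge1/K$,
\[P\ge0.8\int_{u_0}^{u_1}\sigma_u\sum_j|w'(y_j)|\,du\ge\frac{0.8}K\int_{u_0}^{u_1}\max\{\zeta',0\}\,du\ge\frac{4.8}K .\]
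This contradicts $KP\le1$, and proves the claim.

From now on all quantities are taken at scale $i$. By \eqref{eq:frozen}, every iterate satisfies $|Ks-i|\le3$ and $Z\le12t$. If $i>0$, every iterate also satisfies $Z\ge t/8$.

\smallskip\noindent\textbf{Step 4 (the pointer is blocked for a short time only).}
We have $\rho\ge0.6N$. So we can fix $\varphi\in\frac N4\Z$ with $\varphi_0+2\le\varphi\le\varphi_N-2$ at the reference iterate. At all iterates, the cells then cover $[\varphi-1,\varphi+1]$. Say that $j$ \emph{blocks} at an iterate if $|y_j|\le\frac14$ and its cell meets this interval.

Suppose that $j$ blocks at some iterate. By \eqref{eq:mass} and Step 1, at all iterates
\[\rho_j\ge0.88,\qquad\varphi_j\in[\varphi-1.04,\varphi+2.14],\qquad|x_j|\le\tfrac12 .\]
There are thus at most four such indices. Each has $B(\varphi_j)=1$ and $V_j\ge0$ throughout the run. By Lemma~\ref{lem:force}(ii) and (iv), a step from $|y_j|\le\frac12$ increases $y_j$ by at least $\gamma_k(\frac13-\frac3{40})\ge\gamma_k/4$. A step from $y_j>\frac12$ leads to a value at least $y_j-(y_j+1)/20>\frac14$.

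It follows that the iterates with $|y_j|\le\frac14$ are consecutive, and that their stepsizes sum to at most $3$. The iterates at which some index blocks have total stepsize at most $12$.

\smallskip\noindent\textbf{Step 5 (the pull acts).}
The other iterates have total stepsize at least $1$. At each of them, every cell meeting $[\varphi-1,\varphi+1]$ has $w_j\ge w(\frac14)\ge\frac15$. Hence $\lambda\ge\frac15$ and $Z\ge\frac25$. In particular, $Z\ge t/8$ also when $i=0$. By \eqref{eq:force},
\[P\ge2K\sigma^2\lambda\sum_jw_j(1-x_j)^2\ge\frac{2\lambda Z}{Kt}\ge\frac1{20K}.\]
The sum in the lemma is then at least $1/20$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}
We have $\xi\ge(1-\eta^2/2)(1-\eta\sigma_I)^2>1-\eta^2$. So, locally, $\omega(\xi)=1$ and $G(\xi)$ is constant. For $j\notin\mathcal J$ and at every scale, $w_j=0$ and $\rho_j$ equals its value at $x_j=0$.

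Hence all the quantities $\varphi_j$, $Z$, $D$, $Y$ and $\rho^{(I)}$ depend only on $x_{\mathcal J}$. A coordinate $j\notin\mathcal J$ can affect $F-q\norm x^2$ only through a term $B(\varphi_j)p(y_j)$, at an active integer scale $i$ with $|Ks-i|\le5$. There are at most $11$ such scales. Let $\mathcal J'$ be the set of $j\notin\mathcal J$ with $\dist(\varphi_j,\frac N4\Z)\le5$ at one of them. By \eqref{eq:few}, $|\mathcal J'|\le C$. These terms are absent from $F(\cdot,\cdot\,;0)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The constant $\eta$ is now fixed, and $c,C$ may depend on it.

\smallskip\noindent\textbf{Step 1 (stacking layers).}
Let $n=\lfloor\log_{100}(1/(2\varepsilon))\rfloor$ and $d_0=(n+1)(N+1)$, and let $d>d_0$. Write $z\in\R^d$ as $(z^0,\dots,z^n,z')$, where $z^\ell=10^{-\ell}(x^\ell,s^\ell)\in\R^{N+1}$. Put $\xi_\ell=\xi(x^\ell)$, $\theta_0=1$ and $\theta_{\ell+1}=1-\omega(\xi_\ell)$. Define
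\[f_0(z)=\sum_{\ell=0}^n100^{-\ell}F(x^\ell,s^\ell;\theta_\ell)+q\norm{z'}^2 .\]
Each block of variables appears in at most two terms, and $\omega\circ\xi$ has bounded first and second derivatives. By Lemma~\ref{lem:reg}, $\nabla f_0$ is $L_0$-Lipschitz for a universal $L_0\ge1$. Let $z^\ast$ be given by $x^\ell=\one$, $s^\ell=0$ and $z'=0$. Then $f_0(z^\ast)=0$, and
\begin{equation}\label{eq:growth}
f_0(z)\ge\mu_0\norm{z-z^\ast}^2,\qquad\mu_0=\frac c{KN}.
\end{equation}

\smallskip\noindent\textbf{Step 2 (good and bad points).}
Write $M(z)=\dotprod{\nabla f_0(z),z-z^\ast}$. Call $z$ \emph{good} if $M\ge\frac32f_0$, and \emph{bad} otherwise. If all $\xi_\ell\le\frac14$, then $z$ is good by Lemma~\ref{lem:point}(ii). Otherwise, let $\ell$ be the first index with $\xi_\ell>\frac14$. Then $\theta_\ell=1$, and the gradient of $\theta_\ell$ vanishes.

The earlier layers and $z'$ contribute nonnegatively to $M-\frac74f_0$. A later layer $\ell'$ contributes at least $-3c_1100^{-\ell'}/K$. Here we use Lemma~\ref{lem:point}(i), and $|\partial_\theta F|\le C/K^2$ for its dependence on $\theta_{\ell'}$. Thus
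\begin{equation}\label{eq:total}
M-\tfrac74f_0\ge100^{-\ell}\Big(\Sigma(x^\ell,s^\ell;1)-\frac{c_1}{33K}\Big)\ge100^{-\ell}\Big(\frac{P(x^\ell,s^\ell;1)}8-\frac{3c_1}K\Big).
\end{equation}

Let $z$ be bad. By \eqref{eq:total} and Lemma~\ref{lem:point}(iii), layer $\ell$ has $\xi_\ell\ge0.9$ and $Z_I\le t_I/2$. Also by \eqref{eq:total}, $f_0(z)\le12c_1100^{-\ell}/K$. Since $\norm{z-z^\ast}^2\ge0.9\cdot100^{-\ell}N$, \eqref{eq:growth} and \eqref{eq:total} give
\begin{equation}\label{eq:bad}
f_0\le1,\qquad f_0\le C\mu_0\norm{z-z^\ast}^2,\qquad M\ge-Cf_0\qquad\text{at bad points.}
\end{equation}

Consider a run of \eqref{eq:gd} from this bad point, with stepsizes at most $1/L_0$ and duration in $[13,14]$. Call such a run a \emph{block}. In the layers before $\ell$, each step contracts $x-\one$, so $\xi\le\frac14$ is preserved. By \eqref{eq:descent}, $x^\ell$ moves by at most $1$, so $\xi_\ell>\frac12$ is preserved. Hence $(x^\ell,s^\ell)$ follows \eqref{eq:gd} on $F(\cdot,\cdot\,;1)$, and $\norm{\nabla f_0}^2\ge100^{-\ell}\norm{\nabla F}^2$. Lemma~\ref{lem:ratchet} and \eqref{eq:total} yield, over the block,
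\begin{equation}\label{eq:block}
\sum_k\gamma_k\Big(M-\tfrac32f_0+K\norm{\nabla f_0}^2\Big)(z_k)\ge\frac{100^{-\ell}}K\Big(\frac1{1600}-42c_1\Big)\ge0 .
\end{equation}

\smallskip\noindent\textbf{Step 3 (making distant queries useless).}
Choose $\varrho\ge4\norm{z^\ast}$ such that $\{f_0\le1\}\subset\{\norm z<\varrho\}$, and set
\[f(z)=f_0(z)+\omega\Big(\frac{\norm z^2}{4\varrho^2}\Big)\big(L_0\norm z^2-f_0(z)\big).\]
Then $f=f_0$ for $\norm z\le\varrho$, and $f=L_0\norm z^2$ for $\norm z\ge2\varrho$. For $\norm z\ge\varrho$, we have $f_0\le L_0\norm z^2$, $\norm{\nabla f_0}\le2L_0\norm z$ and $\dotprod{z,z-z^\ast}\ge\frac34\norm z^2$.

It follows that $f\ge f_0$, that $\nabla f$ is $L_1$-Lipschitz for a universal $L_1\ge L_0$, and that every point with $\norm z\ge\varrho$ is good for $f$. Runs from bad points stay in $\{f_0\le1\}$. Therefore \eqref{eq:growth}, \eqref{eq:bad} and \eqref{eq:block} hold for $f$. From now on $M$ refers to $f$.

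\smallskip\noindent\textbf{Step 4 (aiming on average).}
Let $T_0=C_0K$, with $C_0$ a large constant. We claim that every run with stepsizes at most $1/L_1$ and duration at least $T_0$ satisfies
\begin{equation}\label{eq:window}
\sum_k\gamma_k\big(M-\tfrac54f\big)(z_k)\ge0 .
\end{equation}
By splitting the run, we may assume that its duration is at most $3T_0$. If all its iterates are good, there is nothing to prove. Otherwise, let $\hat z$ be the first bad iterate and $\hat f=f(\hat z)$.

By \eqref{eq:descent} and \eqref{eq:bad}, the later iterates satisfy
\[\norm{z_k-\hat z}^2\le6T_0\hat f\le\frac{CC_0}N\norm{\hat z-z^\ast}^2\le\frac14\norm{\hat z-z^\ast}^2\]
for large $N$. By \eqref{eq:growth} and \eqref{eq:bad}, they satisfy $f(z_k)\ge c\hat f$, with $c$ independent of $C_0$. The earlier iterates satisfy this too, since $f$ decreases along the run.

Split the run from $\hat z$ onward into single steps from good points, blocks, and possibly a final incomplete block of duration less than $13$. On the final piece, $M-\frac32f\ge-C\hat f$. By \eqref{eq:descent}, the sum of $\gamma_k\norm{\nabla f(z_k)}^2$ from $\hat z$ onward is at most $2\hat f$. So \eqref{eq:block} gives
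\[\sum_k\gamma_k\big(M-\tfrac54f\big)(z_k)\ge-(2K+C)\hat f+\tfrac c4T_0\hat f .\]
This is nonnegative when $C_0$ is large, which proves \eqref{eq:window}.

By \eqref{eq:growth}, $\aim_\mu\ge M-\frac54f$ for $\mu\le\mu_0/2$. This is the required inequality for \eqref{eq:gd}. The one for \eqref{eq:gf} follows by letting the stepsize tend to zero.

\smallskip\noindent\textbf{Step 5 (the PL inequality).}
Suppose that $M+K\norm{\nabla f}^2\ge\frac32f$ at some point. Since $M\le\norm{\nabla f}\sqrt{f/\mu_0}$ and $K\le1/\mu_0$, we get $\norm{\nabla f}^2\ge\mu_0f/2$ at that point. This covers all good points.

From a bad point $\hat z$, run a block with stepsize $1/L_1$. By \eqref{eq:block}, one of its iterates has $\norm{\nabla f(z_k)}^2\ge\mu_0f(z_k)/2$. As in Step 4, $f(z_k)\ge cf(\hat z)$. The gradient norm at most doubles at each step, and $k\le14L_1$. Hence $\norm{\nabla f(\hat z)}^2\ge c\mu_0f(\hat z)$.

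We have shown that, for some $\mu_1=c/(KN)$, the function $f$ is $\mu_1$-PL and satisfies the averaged inequalities with $\mu_1$.

\smallskip\noindent\textbf{Step 6 (counting queries).}
The family consists of the functions $f_U(y)=f(U^\top y)$, where $U$ is an orthogonal matrix with columns $u_1,\dots,u_d$. Draw $U$ uniformly, and fix the random seed of the method. The function $f_0(z)-q\norm z^2$ does not depend on $z'$. The answer to a query $y$ is determined by $y$ and by the value and gradient of $f_0(U^\top y)-q\norm y^2$.

We define an idealized run that reveals columns of $U$. At the start, the columns of the variables $s^0,\dots,s^n$ are revealed. The \emph{current layer} is the first layer that is not fully revealed. As soon as more than $\eta^2N/2$ of its $x$-columns are revealed, we reveal all of them.

A query with $\norm y\ge2\varrho$ has an answer independent of $U$. For any other query, compute the set $\mathcal J'$ of Lemma~\ref{lem:hide} for the current layer from the revealed coordinates of $U^\top y$, and reveal these columns. Then answer as if all the unrevealed coordinates among the first $d_0$ were zero.

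Let $\delta_0=10^{-n}\eta\sigma_I$. Suppose that $|\dotprod{u_j,y}|<\delta_0$ for every $j\le d_0$ that was unrevealed before the query. Then Lemma~\ref{lem:hide} applies to the current layer. It also applies to the later layers, whose parameters $\theta$ vanish near $U^\top y$. So the idealized answer is the true one.

In the idealized run, the queries and the choice of which columns to reveal depend only on columns already revealed. Given these, each unrevealed column is uniform on the unit sphere of their orthogonal complement. For $\norm y<2\varrho$, Chebyshev's inequality gives
\[\mathbb P\big(|\dotprod{u_j,y}|\ge\delta_0\big)\le\frac{4\varrho^2}{\delta_0^2(d-d_0)} .\]
Count the output as a last query. The radius $\varrho$ can be chosen independently of $d$, by \eqref{eq:growth}. For large $d$, a union bound shows that none of these events occurs, with probability at least $0.9$. In that case the true and idealized runs coincide.

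Each layer remains current for at least $cN$ queries. So after fewer than $cN(n+1)$ queries, the last layer is not fully revealed. The output $y$ then has either $\norm y\ge2\varrho$, in which case $f_U(y)>f_U(0)$, or $\xi_n>1-\eta^2$. In the second case, Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:gap}
f_U(y)\ge100^{-n}\,\frac{0.95\,c_1}K\ge0.8\cdot100^{-n}f_U(0)>\varepsilon f_U(0).
\end{equation}
Averaging over the seed, there is a $U$ for which the method fails with probability at least $0.9$.

\smallskip\noindent\textbf{Step 7 (choice of $N$).}
We have $L_1/\mu_1=CN\log N$. Given $\kappa\ge C$, take the largest $N$ with $L_1/\mu_1\le\kappa$. Then $N\ge c\kappa/\log\kappa$, $L_1T_0\le C\log\kappa$, and $n+1\ge c\log(1/\varepsilon)$. Rescale the argument and the values of $f_U$ so that the smoothness constant is $L$ and the initial gap is $\Delta$. This preserves $L_1/\mu_1$, and preserves durations measured in units of the inverse smoothness constant. Replacing the resulting growth parameter by the smaller value $\mu$ only weakens the conditions. \qed

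\subsection*{Proof of Corollary~\ref{cor:tight}(ii)}
For the lower bound, take $n=0$ above. Then $\norm{z^\ast}^2=N$, and by \eqref{eq:gap} the gap after $cN$ queries exceeds $c_1/(2K)$. Choose the largest $N$ with $2L_1KN/c_1\le\kappa_\varepsilon$, and rescale to smoothness $L$ and initial distance $R$. The gap then exceeds $\varepsilon$, and $N\ge c\kappa_\varepsilon/\log\kappa_\varepsilon$.

For the upper bound, use the epochs of Theorem~\ref{thm:upper} with $J=\lceil\frac12\log_2(2\kappa_\varepsilon/m)\rceil$. Begin with $\Delta'=LR^2/2$ and stop when $\Delta'\le\varepsilon$. In every epoch, start the procedure from the initial point, whose distance to $x^\ast$ is at most $R$. By Lemma~\ref{lem:procedure}, an epoch costs at most $24LR^2/(J\Delta')+2^Jm+1$ queries. The total is
\[\bigO\big(\kappa_\varepsilon/J+\sqrt{m\kappa_\varepsilon}\,\log\kappa_\varepsilon\big)=\bigO(\kappa_\varepsilon/\log\kappa_\varepsilon),\]
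because $m\le\kappa_\varepsilon^{0.99}$. \qed

\end{document}
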